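# The oracle property of seamless $L_0$ quantile regression up to linear sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimizer of the quantile criterion with seamless $L_0$ penalty, for a Gaussian design with $d$ regressors, $s$ of them active. We allow $\log d=o(n)$ and $s/n\to\sigma\in[0,1)$. We determine the exact threshold $\ell^*$ for the normalized tuning parameter $2n\lambda_n/\log d$. Above $\ell^*$ the oracle property holds under a signal condition, and below $\ell^*$ it fails for every signal. For $\sigma>0$, the classical formulas for the threshold and for the asymptotic variance must both be replaced. When $d$ is polynomially larger than $n$, the threshold can depend on the whole error law even if $\sigma=0$. The signal condition has the optimal order for this estimator whenever $s\log(ed/s)=O(n)$. No error moment is needed if $\limsup d/n<1$.

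*Keywords:* quantile regression, seamless $L_0$ penalty, oracle property, linear sparsity, phase transition.

*MSC:* Primary 62F12; secondary 62J07.

## 1. Introduction

Let the observations follow the linear model
$$Y_i=X_i^t\beta^0+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $\beta^0\in\mathbb R^d$ has support $S$ of cardinality $s$, and both $d$ and $s$ may grow with $n$. An estimator has the oracle property if it selects $S$ with probability tending to one and has the limit law of the unpenalized estimator computed on $S$.

The seamless $L_0$ penalty was introduced by Dicker, Huang and Lin (2013) for least squares. Ciuperca (2015) combined it with the quantile loss. Her Theorem 2 states the oracle property for deterministic designs, under assumptions which force $d^2=o(n)$, and for a tuning parameter $\lambda_n\gg\sqrt{d/n}$.

For $d>n$, Wang, Wu and Li (2012) and Fan, Xue and Zou (2014) study particular local minimizers for folded concave penalties. Tan, Wang and Zhou (2022) recover the oracle estimator of a smoothed loss when $n$ dominates $s^2\log d$ and $s^{8/3}/\log d$. Jacobson, Ham and Sherwood (2026) recover the unsmoothed one, uniformly in the quantile index, assuming $s^2\log d=O(n^a)$ with $a<1$. Chen and Lee (2023) bound the risk of the $L_0$ quantile estimator, with a cap on the model size and $\lambda_n$ of order $(\log d)/n$. Lee, Noh and Park (2014) and Kim and Jeon (2016) give sufficient conditions for the consistency of information criteria. To our knowledge, none of these works covers $s$ proportional to $n$ or identifies the critical penalty of the unrestricted global minimizer.

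Unpenalized M-estimators in proportional dimension were described by El Karoui et al. (2013), Donoho and Montanari (2016) and Thrampoulidis, Abbasi and Hassibi (2018). For the quantile loss, see Bai et al. (2021) and Gibbs, Cherian and Candès (2025). Sur, Chen and Candès (2019) found a rescaled chi-square law for the logistic likelihood ratio on finitely many coordinates. Model selection requires more, since exponentially many nonsmooth fits must be compared, the closest of them with an error $o(\log d)$.

We make this comparison for every limiting ratio $s/n\to\sigma<1$ and obtain the threshold
$$\ell^*=\max\{T_0,\ \omega T_1\},\qquad \omega=\lim\frac{\max\{\log(d/n),0\}}{\log d}.\tag{2}$$
The constant $T_0$ measures the gain from the best single spurious regressor. The constant $T_1$ measures the joint gain from about $n/\log d$ of them. In exchange for exact constants and linear sparsity, we assume a Gaussian design independent of the errors. The selection papers cited above do not need this assumption.

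We write $L=\log d$, and $C,c$ denote positive constants that may change from line to line. The Euclidean and operator norms are written $\|\cdot\|$. A vector or matrix is *standard* if its entries are independent $\mathcal N(0,1)$ variables. The symbols $Z$ and $g$ denote a standard variable and a standard vector of $\mathbb R^n$, independent of everything else. In scalar expectations, $\varepsilon$ denotes a single error. The abbreviation w.h.p. means "with probability tending to one".

Section 2 proves the oracle property and its converse. Section 3 evaluates the threshold. The auxiliary results are collected in Section 4.

## 2. Seamless $L_0$ quantile estimator

Fix $\tau\in(0,1)$. Put $\rho(u)=u(\tau-1_{u<0})$, and $\mathcal L(y)=\sum_i\rho(y_i)$ for $y\in\mathbb R^n$. The estimator $\hat\beta$ is any minimizer over $\mathbb R^d$ of
$$Q_n(\beta)=\frac1{2n}\mathcal L(Y-X\beta)+\lambda_n\sum_{j=1}^d\pi(\beta_j),\qquad \pi(x)=\log_2\Big(1+\frac{|x|}{|x|+\gamma_n}\Big).$$
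Its support is denoted by $\hat S$. Our assumptions are the following.

**(B1)** The errors are i.i.d. with a fixed distribution function $F$. We have $F(0)=\tau$, and $F$ has a derivative $f(0)>0$ at zero.

**(B2)** The $X_i$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of the errors. The eigenvalues of $\Sigma$ lie in a fixed interval $[r_0,R_0]\subset(0,\infty)$.

**(B3)** $d\to\infty$, $L=o(n)$, $s\ge1$, $\limsup s/d<1$ and $s/n\to\sigma\in[0,1)$. The limit $\omega$ in (2) exists.

**(B4)** $ns\gamma_n\to0$. For instance, $\gamma_n=n^{-2}$.

**(B5)** Either $\limsup d/n<1$ or $\mathbb E|\varepsilon|<\infty$.

We first define $T_0$. Let $[y]_\kappa$ be the projection of $y$ on the interval $\mathcal I_\kappa=[\kappa(\tau-1),\kappa\tau]$. For $\sigma>0$, the system of El Karoui et al. (2013) reads
$$\mathbb P(\varepsilon+rZ\in\mathcal I_\kappa)=\sigma,\qquad \mathbb E\big([\varepsilon+rZ]_\kappa^2\big)=\sigma r^2.\tag{3}$$
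It has a unique solution $r,\kappa>0$ (Lemma 4). Set
$$(\mu,\nu)=\begin{cases}\big(r\sqrt\sigma/\kappa,\ r/\sqrt\sigma\big),&\sigma>0,\\ \big(\sqrt{\tau(1-\tau)},\ \sqrt{\tau(1-\tau)}/f(0)\big),&\sigma=0,\end{cases}\qquad T_0=\mu\nu,\qquad\varphi=\mu/\nu .$$

We next define $T_1$. For an index set $I$, let $\Phi_I(y)=\min_w\mathcal L(y-X_Iw)$. This function is convex and $\sqrt n$-Lipschitz. For $T,t>0$, put
$$H_n(T,t)=-T\log\mathbb E_g\exp\Big\{-\frac{\Phi_S(\varepsilon-tg)-\Phi_S(\varepsilon)}{T}\Big\}.$$
The law of $H_n$ does not involve $d$, $\Sigma$ or the values of the coefficients. It is nondecreasing in $T$, and convexity gives $-nt^2/(2T)\le H_n\le nt$. Define, with $\inf\emptyset=\infty$,
$$T_1=\inf\big\{T>0:\ \mathbb P(H_n(T,t)<-\eta n)\to0\ \text{ for all }t,\eta>0\big\}.$$
In (2) we use $0\cdot\infty=0$. Theorem 3 shows that $\ell^*$ is finite under (B5).

Finally, let $\beta_{\min}=\min_{j\in S}|\beta_j^0|$ and $E_n=s\log(ed/s)/(n-s)$.

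**Theorem 1.** *Assume (B1)–(B5) and $\liminf 2n\lambda_n/L>\ell^*$. There is a constant $C_0$, independent of $n$ and $\beta^0$, such that the condition*
$$\beta_{\min}\ge C_0\Big(\sqrt{\lambda_n}+\lambda_n\sqrt s\,\frac{e^{E_n}}{1+E_n}\Big)\tag{4}$$
*implies the following.*

*(i) $\mathbb P(\hat S=S)\to1$ and $\|\hat\beta-\beta^0\|=O_{\mathbb P}(\sqrt{s/n})$.*

*(ii) For any deterministic unit vectors $u\in\mathbb R^s$,*
$$\sqrt n\,(u^t\Sigma_{SS}^{-1}u)^{-1/2}\,u^t(\hat\beta_S-\beta^0_S)\longrightarrow\mathcal N(0,\nu^2)\quad\text{in law}.$$

The proofs use the following notation. Let $\Lambda=2n\lambda_n$, $\hat v=\hat\beta-\beta^0$ and
$$G_n(v)=\mathcal L(\varepsilon-Xv)-\mathcal L(\varepsilon),\qquad G^*(A)=\min_{\operatorname{supp}\beta\subset A}G_n(\beta-\beta^0).$$
For disjoint index sets $I$ and $U$, Gaussian regression gives
$$X_Uv_U-\Gamma b\in\operatorname{span}X_I,\qquad r_0\|v_U\|^2\le\|b\|^2\le R_0\|v_U\|^2.\tag{5}$$
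Here $\Gamma=\Gamma_{I,U}$ is a standard $n\times|U|$ matrix independent of $(\varepsilon,X_I)$, and $b=\Sigma_{U|I}^{1/2}v_U$, where $\Sigma_{U|I}$ is the conditional covariance matrix.

**Proof.** Put $M=S\setminus\hat S$, $J=\hat S\setminus S$, $m=|M|$ and $k=|J|$. By Lemma 1 and (B4), w.h.p.
$$G_n(\hat v)-G^*(S)+\Lambda'(k-m)\le o(1),\tag{6}$$
where $\Lambda'=\Lambda-o(1)$. Note that $G^*(S)\le0$ and $\Lambda\ge cL$. All bounds below hold w.h.p., and their constants do not depend on $C_0$.

*Step 1: a priori bounds.* We claim that
$$k\le m+Cn/\Lambda,\qquad \sqrt m\,\beta_{\min}\le Ce^{kE_n/s}\big(1+(m-k)_+\Lambda/n\big).\tag{7}$$
If $\limsup d/n<1$, this follows from (6), Lemma 2(b) and $\|\hat v\|\ge\sqrt m\,\beta_{\min}$.

Otherwise $\mathcal L(\varepsilon)\le Cn$, and (6) gives
$$0\le\mathcal L(Y-X\hat\beta)\le Cn+\Lambda'(m-k).$$
This proves the first bound in (7). Consider a fixed set $A$ with $m$ missing and $k$ spurious indices, and with $|A|\le s+Cn/\Lambda$. Given $(\varepsilon,X_A)$, the vector $Y$ has independent Gaussian coordinates with a common variance at least $r_0m\beta_{\min}^2$. There are at most $2^s(ed/k)^k$ sets with a given $k$. Lemma 2(a) and a union bound therefore give, for all these sets,
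$$\Phi_A(Y)\ge cn\sqrt m\,\beta_{\min}\exp\Big\{-\frac{k\log(ed/k)}{n-|A|}\Big\}.$$
We have $k\log(ed/k)\le k\log(ed/s)+s$ and $(n-|A|)^{-1}\le(n-s)^{-1}+C/(nL)$. So the fraction in the exponent is at most $kE_n/s+C$, and (7) follows.

Suppose now that $m\ge n/\Lambda$. Since $E_n/s\le C\Lambda/n$, relation (7) yields
$$\beta_{\min}\le C\frac{e^{mE_n/s}}{\sqrt m}+C\lambda_n\sqrt s\,(1-k/s)_+\,e^{kE_n/s}.$$
The first term is log-convex in $m\in[n/\Lambda,s]$, so it is at most $C(\sqrt{\lambda_n}+e^{E_n}/\sqrt s)$. In the present case $1+E_n\le Cs\lambda_n$. Moreover, $xe^{-xE_n}\le2/(1+E_n)$ for $x\in[0,1]$. These bounds contradict (4) when $C_0$ is large.

Hence $m<n/\Lambda$ and $k\le Cn/\Lambda$. Lemma 2(b), applied to the sets $S\cup J$ of this size, and (6) give $\|\hat v\|\le C$. By (4),
$$m\Lambda\le Cn/C_0^2.\tag{8}$$

*Step 2: many spurious regressors.* Use (5) with $I=S$ and $U=J$. Then
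$$G_n(\hat v)-G^*(S)\ge\Phi_S(\varepsilon-\Gamma b)-\Phi_S(\varepsilon)$$
for some $b$ with $\|b\|\le K$, where $K$ is a constant.

Fix $\eta>0$. If $\omega>0$, choose $T>T_1$, independent of $\eta$, with $\omega T<\liminf\Lambda/L$. If $\omega=0$, choose $T=K^2/\eta$. In both cases $H_n(T,t)\ge-\eta n$ w.h.p. for each $t\le K$. For fixed $J$ and $b$, Markov's inequality gives
$$\mathbb P\big(\Phi_S(\varepsilon-\Gamma b)-\Phi_S(\varepsilon)\le H_n(T,\|b\|)-Tz\ \big|\ \varepsilon,X_S\big)\le e^{-z}.$$

Uniformly in $k\le Cn/\Lambda$, we have $\log\binom dk\le\omega kL+o(n)$. The ball $\|b\|\le K$ has an $\eta$-net of $e^{o(n)}$ points whose norms lie in a fixed finite set. Also, $\|\Gamma_{S,J}\|\le C\sqrt n$ for all the sets $J$ considered. A union bound now gives
$$G_n(\hat v)-G^*(S)\ge-T\omega kL-C\eta n.$$
Since $\Lambda'-T\omega L\ge c\Lambda$, relations (6) and (8) imply $k\Lambda\le C(\eta+C_0^{-2})n$. Thus, for any prescribed $\delta_1>0$, a large enough $C_0$ ensures
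$$q:=k+m\le\delta_1n/\Lambda.\tag{9}$$

*Step 3: models close to $S$.* Fix a small $\theta>0$, and let $\delta$ be given by Lemma 5. Apply that lemma to $\Phi_I$, for every $I=S\setminus M$ compatible with (9). Take $x=x_m$, where $x_0=\sqrt L$ and $x_m=C_1mL$ for $m\ge1$. There are at most $d^m$ sets $M$ of size $m$. So the conclusions hold for all of them at once if $C_1$ is large and $\delta_1$ is small.

For each $U=M\cup J$ of size $q\ge1$, condition on $(\varepsilon,X_I)$ and take $\Gamma=\Gamma_{I,U}$. With $a$ and $N$ as in Lemma 5, the chi-square tail bound gives
$$\|\Gamma^ta\|^2\le2(1+\theta)qL\|a\|^2,$$
except with probability $C_\theta^qe^{-(1+\theta/2)qL}$. Apply also Lemma 3 to $N$, at each radius $t_j=(1+\theta)^j\sqrt{x_m/n}\le\delta$, with level $2qL+nt_j^2$. There are at most $d^q$ sets $U$ of size $q$, so the sum of all these failure probabilities tends to zero.

The function $N$ is nondecreasing along rays. Hence $P(b)=\Phi_I(\varepsilon-\Gamma b)-\Phi_I(\varepsilon)$ satisfies, for $t=\|b\|\in[\sqrt{x_m/n},\delta]$,
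$$P(b)\ge(1-C\theta)\frac{n\varphi t^2}2-\mu t\sqrt{2nqL}-C\theta qL\ \ge\ \theta nt^2-(T_0+C'\theta)qL.\tag{10}$$
Here $C$ and $C'$ do not depend on $\theta$, and we used $\mu^2/\varphi=T_0$. We choose $\theta$ so that $T_0+C'\theta<\liminf\Lambda/L$.

Suppose that $\hat S\ne S$, and let $\hat b$ correspond to $\hat v_U$ in (5). Since $\Phi_S\le\Phi_I$, relation (6) gives
$$P(\hat b)+\Lambda'(k-m)\le o(1).\tag{11}$$
Moreover, $n\|\hat b\|^2\ge r_0C_0^2m\Lambda/2$. There are three cases.

- If $\sqrt{x_m/n}\le\|\hat b\|\le\delta$, then by (10) the left side of (11) is at least $cq\Lambda$, for $C_0$ large.
- If $\|\hat b\|>\delta$, then (10) at $t=\delta$, convexity and $P(0)=0$ give $P(\hat b)\ge\theta\delta^2n/2$. This exceeds $\Lambda m+1$ when $\delta_1$ is small.
- If $\|\hat b\|<\sqrt{x_m/n}$, then $m=0$ for $C_0$ large, and $P(\hat b)\ge-\|\hat b\|\,\|\Gamma^ta\|\ge-C\sqrt k\,L^{3/4}=o(k\Lambda)$.

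Each case contradicts (11). So $\hat S=S$ w.h.p., and (6) becomes $G_n(\hat v)\le G^*(S)+o(1)$. The rate in (i) follows from Lemma 4(a) and (c).

*Step 4: asymptotic normality.* Change coordinates linearly so that $X_S$ becomes a standard matrix $[W,g]$ and the last coordinate of $v$ becomes $u^tv/(u^t\Sigma_{SS}^{-1}u)^{1/2}$. Let $\hat t$ be this coordinate for $\hat v$. Let $\tilde w$ be the unpenalized minimizer of smallest norm, and $\tilde t$ its last coordinate.

The law of $\tilde w$ is rotation invariant. If $\sigma>0$, then $\|\tilde w\|\to r$ in probability by Lemma 4(a). Hence $\sqrt n\,\tilde t\to\mathcal N(0,\nu^2)$, as in El Karoui et al. (2013). If $\sigma=0$, the remainder for $\tilde w$ in Lemma 4(c) is also rotation invariant. Its last coordinate is therefore $o_{\mathbb P}(n^{-1/2})$, and the same limit holds.

It remains to prove that $\sqrt n(\hat t-\tilde t)\to0$ in probability. Every point between $\hat t$ and $\tilde t$ minimizes the convex function $t\mapsto\min_w\mathcal L(\varepsilon-Ww-tg)$ up to $o(1)$. Apply Lemma 5 to $W$, with $x=\sqrt n$, and write $g=g_\perp+\zeta a/\|a\|$. For $|y|\le K$ and $|\zeta|\le K$, the function above at $t=y/\sqrt n$ is, up to an additive constant, within $\theta K^2$ of
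$$N(yg_\perp/\sqrt n)-zy,\qquad z=\zeta\|a\|/\sqrt n.$$
Given $(\varepsilon,W,g_\perp)$, the variable $z$ has a bounded density.

Let $y(z)$ be the smallest minimizer of this expression on $[-K,K]$. It is nondecreasing in $z$. Put $\chi^2=3\theta K^2$. Comparing the optimality inequalities at $z$ and $z\pm\chi$ shows that every $\chi^2$-minimizer lies in
$$[\,y(z-\chi)-\chi,\ y(z+\chi)+\chi\,].$$
Since $\int\{y(z+\chi)-y(z-\chi)\}\,dz\le4K\chi$, this interval has expected length $O(K\chi)$. The sequence $\sqrt n\,\tilde t$ is tight. Letting $n\to\infty$, then $\theta\to0$, then $K\to\infty$ completes the proof. ∎

The next theorem is the converse. It requires no moment assumption.

**Theorem 2.** *Assume (B1)–(B4).*

*(i) If $\limsup2n\lambda_n/L<T_0$, then $\mathbb P(\hat S=S)\to0$, whatever the nonzero coefficients.*

*(ii) If $\limsup2n\lambda_n/L<\omega T_1$, then $\mathbb P(\hat S=S)$ does not tend to one, whatever the nonzero coefficients.*

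*(iii) There is $c_0>0$ such that $\mathbb P(\hat S=S)\to0$ whenever $n\lambda_n\to\infty$ and $\|\beta^0\|/\sqrt s\le c_0(\sqrt{\lambda_n}+\lambda_n\sqrt s)$.*

**Proof.** By Lemma 1, w.h.p. the event $\hat S=S$ implies
$$G^*(A)-G^*(S)+\Lambda(|A|-s)\ge-o(1)\quad\text{for every }A.\tag{12}$$
In each case we construct a set $A$ that violates (12).

For $j\notin S$, let $g_j$ be the standardized residual of column $j$ in its population regression on $X_S$. The correlation matrix of these residuals has norm at most $R_0/r_0$.

We use the paving theorem (Marcus, Spielman and Srivastava, 2015). For each $\eta>0$, the indices of a symmetric matrix $B$ with zero diagonal can be split into a number of classes depending only on $\eta$, so that each corresponding principal submatrix has norm at most $\eta\|B\|$. Thus, for a small fixed $\theta$, there are at least $c_\theta d$ indices on which the correlation matrix is within $\theta$ of the identity. On these indices we can write
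$$g_j=\sqrt{1-\theta}\,\xi_j+\xi_j'.$$
Here $\Xi=(\xi_j)$ is standard, $\Xi'=(\xi_j')$ has i.i.d. centered Gaussian rows with covariance at most $2\theta I$, and $\Xi$, $\Xi'$, $(\varepsilon,X_S)$ are independent.

*(i)* Apply Lemma 5 to $\Phi_S$ with $x=\sqrt L$, and put $t=\nu\sqrt{2L/n}$. By Gaussian concentration, w.h.p. every $j\notin S$ satisfies $\|g_j\|\le2\sqrt n$ and $N(tg_j)\le(T_0+C\theta)L$. The index that maximizes $a^t\xi_j$ satisfies $t\,a^tg_j\ge(2T_0-C\theta)L$ w.h.p. For this index,
$$G^*(S\cup\{j\})-G^*(S)\le-(T_0-C\theta)L.$$
This contradicts (12) when $\theta$ is small.

*(ii)* Choose $T<T_1$ with $\limsup\Lambda/L<\omega T$. By the definition of $T_1$, there are $t,\eta>0$ such that $\limsup\mathbb P(H_n(T,t)<-3\eta n)>0$.

Apply Lemma 6 to $\Phi_S$, $\varepsilon$ and $\Xi$. Let $b$ be the resulting vector and $J$ its support. Since $b$ is independent of $\Xi'$, we have $\|\Xi'b\|\le2t\sqrt{\theta n}$ w.h.p. Using the coefficients $b/\sqrt{1-\theta}$ on the $g_j$, we obtain w.h.p.
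$$G^*(S\cup J)-G^*(S)+\Lambda|J|\le H_n(T,t)+\eta n+Ct\sqrt\theta\,n.$$
For small $\theta$, this contradicts (12) on the event $H_n(T,t)<-3\eta n$.

*(iii)* Take $A=\emptyset$. By (B1), $|F(x)-F(0)|\le C\min(|x|,1)$. The identity of Knight (1998) then gives
$$\mathbb EG_n(-\beta^0)\le Cn\min(\|\beta^0\|^2,\|\beta^0\|)\le Cc_0s\Lambda.$$
The variance of $G_n(-\beta^0)$ is at most $R_0n\|\beta^0\|^2=o(s^2\Lambda^2)$. Finally, $G^*(S)=O_{\mathbb P}(s)$ by Lemma 4(c). So (12) fails w.h.p. when $c_0$ is small. ∎

**Remark 1.** By Theorem 2(iii), condition (4) has the optimal order when $E_n$ is bounded. This covers both $d=O(n)$ and $s\log d=O(n)$. If $s\asymp d\asymp n$, the smallest signal that the estimator can recover has order $(\log n)/\sqrt n$, which is larger than the familiar $\sqrt{(\log n)/n}$.

When $E_n\to\infty$ we do not claim that (4) is optimal. Some exponential factor is unavoidable, however. For Gaussian errors, no method recovers $S$ unless $\log(1+s\beta_{\min}^2)$ is at least of order $s\log(d/s)/n$ (Wang, Wainwright and Ramchandran, 2010).

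**Remark 2.** Theorem 2 of Ciuperca (2015) also needs a condition linking the signal to $\lambda_n$. Take Gaussian errors, $d=\lfloor n^{1/4}\rfloor$, $s=\lfloor d/2\rfloor$, unit coefficients, $\lambda_n=1$ and $\gamma_n=n^{-2}$. A Gaussian design meets her assumptions w.h.p., yet selection fails by Theorem 2(iii).

## 3. Tuning parameter threshold

If $d\le n^{1+o(1)}$, then $\omega=0$ and $\ell^*=T_0$. This equals $r^2/\kappa$ for $\sigma>0$ and $\tau(1-\tau)/f(0)$ for $\sigma=0$. The ratio $r^2/\kappa$ is the analogue of the rescaling factor of Sur, Chen and Candès (2019).

For example, take $\tau=1/2$ and standard normal errors. Define $z$ by $\mathbb P(|Z|\le z)=\sigma$, and put $\varsigma=\mathbb E\min(Z^2,z^2)$. Solving (3) gives
$$T_0=\frac{\varsigma}{2z\sqrt{\sigma(\sigma-\varsigma)}}.$$
This is about $0.70$ at $\sigma=0.5$ and $1.02$ at $\sigma=0.9$, against $0.63$ at $\sigma=0$.

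The following theorem deals with the second constant.

**Theorem 3.** *Assume (B1)–(B3).*

*(i) If $\mathbb E|\varepsilon|<\infty$, then $T_1<\infty$. In particular, $\ell^*=T_0$ for all sufficiently small $\omega$.*

*(ii) If $\sigma=0$, then $H_n(T,t)/n$ converges in probability to*
$$H(T,t)=-T\,\mathbb E_\varepsilon\log\mathbb E_Z\exp\{-[\rho(\varepsilon-tZ)-\rho(\varepsilon)]/T\}.$$
*Hence $T_1=\inf\{T:H(T,t)\ge0\text{ for all }t>0\}$, and the probability in Theorem 2(ii) tends to zero.*

*(iii) Let $\sigma=0$. If $F$ has a log-concave density, then $\ell^*=T_0$ for every $\omega$. If $\limsup_{t\to\infty}\mathbb E\min(|\varepsilon|,t)/\log t=\infty$, then $T_1=\infty$. If $\mathbb E\varepsilon^2<\infty$, then*
$$T_1\ge\sup_{z>0}\frac{2\{\mathbb E\rho(\varepsilon)-z/\sqrt{2\pi}\}}{\log(1+\mathbb E\varepsilon^2/z^2)}.\tag{13}$$

**Proof.** *(i)* Fix $t>0$. Lemma 5 and convexity give, w.h.p.,
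$$\mathbb E_g\Phi_S(\varepsilon-tg)-\Phi_S(\varepsilon)\ge c_1n\min(t^2,t).$$
By Gaussian concentration, $H_n(T,t)\ge c_1n\min(t^2,t)-nt^2/(2T)$. This is nonnegative if $2c_1T\ge\max(1,t)$.

If $t>2c_1T$, Lemma 2(a) gives $\mathbb P_g(\Phi_S(\varepsilon-tg)\le ctn)\le e^{-n}$. Therefore $H_n(T,t)\ge c'Tn-T\log2-\mathcal L(\varepsilon)$, where $c'$ depends on neither $T$ nor $t$. For large $T$, this is positive w.h.p.

*(ii)* Let $V(y)=-T\log\mathbb Ee^{-\rho(y-tZ)/T}$. This function is 1-Lipschitz, and it is convex by Prékopa's theorem. The difference $V-\rho$ is bounded. We have $\Phi_S\le\mathcal L$ and, by Lemma 4(c), $\Phi_S(\varepsilon)=\mathcal L(\varepsilon)-o_{\mathbb P}(n)$. The law of large numbers therefore gives $H_n\le nH+o_{\mathbb P}(n)$.

For the lower bound, take $K$ so large that the region $\|g\|\le K\sqrt n$ carries at least half of the integral defining $H_n$. On this region, Lemma 2(b) confines the minimizer in $\Phi_S(\varepsilon-tg)$ to a fixed ball $\|w\|\le K'$. That ball has an $\eta$-net of $e^{o(n)}$ points, and $\|X_S\|\le C\sqrt n$ w.h.p. Hence
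$$H_n\ge\min_{\|w\|\le K'}\sum_iV(\varepsilon_i-X_{i,S}^tw)-\mathcal L(\varepsilon)-C\eta n-o(n).$$
By convexity, the minimum is at least $\sum_iV(\varepsilon_i)-K'\|\sum_iV'(\varepsilon_i)X_{i,S}\|$. The last norm is $O_{\mathbb P}(\sqrt{ns})=o_{\mathbb P}(n)$, which proves the convergence. The event used in the proof of Theorem 2(ii) can then be chosen to have probability tending to one.

*(iii)* Log-concavity gives $1-F(x)\le(1-\tau)e^{-\tau x/T_0}$ for $x>0$. Thus, for $u>0$,
$$\mathbb Ee^{[\rho(\varepsilon)-\rho(\varepsilon-u)]/T_0}=e^{-(1-\tau)u/T_0}\Big(1+\frac1{T_0}\int_0^ue^{x/T_0}(1-F(x))\,dx\Big)\le1.$$
The case $u<0$ is symmetric. Jensen's inequality gives $H(T_0,t)\ge0$, so $T_1\le T_0$.

For the other two claims we use the Gibbs inequality. For any random variable $\xi$,
$$V(y)\le\mathbb E\rho(y-\xi)+T\,\mathrm{KL}\big(\xi\,\|\,\mathcal N(0,t^2)\big).$$
First take $\xi\sim\mathcal N(y',1)$, where $y'$ is the projection of $y$ on $[-t,t]$ and $t\ge1$. This gives
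$$H(T,t)\le1+T(1+\log t)-\min(\tau,1-\tau)\,\mathbb E\min(|\varepsilon|,t),$$
which proves the second claim. Next take $\xi\sim\mathcal N(y,z^2)$ and $t^2=z^2+\mathbb E\varepsilon^2$. This gives
$$H(T,t)\le z/\sqrt{2\pi}-\mathbb E\rho(\varepsilon)+\tfrac T2\log(1+\mathbb E\varepsilon^2/z^2),$$
and (13) follows. ∎

**Remark 3.** Both terms in (2) are needed. Take $\sigma=0$, $\tau=1/2$ and $F=0.9\,\mathcal N(0,1)+0.1\,\mathcal N(0,100^2)$. Then $T_0<0.70$, whereas (13) with $z=2$ gives $T_1>1.28$. For $d=n^3$ we obtain $\ell^*>0.85$.

For Student errors with fewer than one degree of freedom, $T_1=\infty$ when $\sigma=0$. No $\lambda_n$ of order $L/n$ then works if $\omega>0$. So (B5) cannot simply be dropped.

## 4. Lemmas

**Lemma 1.** *The criterion $Q_n$ attains its minimum. W.h.p., every minimizer satisfies, for every index set $A$,*
$$G_n(\hat v)+(\Lambda-Cn\gamma_n)|\hat S|\le G^*(A)+\Lambda|A|.$$

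**Proof.** Fixing the signs of the coefficients and of the residuals divides $\mathbb R^d$ into finitely many polyhedra that contain no line. On each of them $Q_n$ is concave and nonnegative, so its minimum is attained at a vertex.

W.h.p. $\max_j\sum_i|X_{ij}|\le Cn$. Replacing a nonzero $\hat\beta_j$ by zero cannot decrease $Q_n$, so $\Lambda\pi(\hat\beta_j)\le Cn|\hat\beta_j|$. Since $\pi(x)\ge|x|/(|x|+\gamma_n)$, we get $|\hat\beta_j|+\gamma_n\ge\Lambda/(Cn)$. Therefore $\Lambda(1-\pi(\hat\beta_j))\le Cn\gamma_n$. The claim follows because $\pi\le1$. ∎

**Lemma 2.** *(a) For every subspace $\mathcal V\subset\mathbb R^n$ of dimension $p$, every $y\in\mathbb R^n$ and every $\theta>0$,*
$$\mathbb P\Big(\min_{z\in\mathcal V}\|y+g-z\|_1\le\theta n\Big)\le C^n\theta^{n-p}.$$

*(b) Consider a deterministic family of $e^{O(n)}$ index sets, each of size at most $(1-c')n$, where $c'>0$. W.h.p., $G_n(v)\ge cn\|v\|-Cn$ for every $v$ supported on a member of the family.*

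**Proof.** *(a)* Rounding coordinates towards zero covers the $\ell_1$ ball of radius $n$ by at most $8^n$ Euclidean balls of radius $\sqrt n$. Rescale by $\theta$ and project on $\mathcal V^\perp$. Bounding the Gaussian density by its maximum shows that each projected ball has probability at most $e^{n/2}\theta^{n-p}$.

*(b)* W.h.p. $\|X_A\|\le C\sqrt n$ for all members $A$. Apply (a), with $\mathcal V=\{0\}$, on a $c\theta$-net of the unit sphere of each $\mathbb R^A$. The total failure probability is at most $C^n\theta^{c'n}$. For small $\theta$, this gives $\|Xv\|_1\ge cn\|v\|$ for all the vectors considered.

Given $\eta>0$, choose $K$ so that w.h.p. at most $\eta n$ errors exceed $K$ in modulus. Treating those indices by the Cauchy–Schwarz inequality, we get
$$G_n(v)\ge\min(\tau,1-\tau)\|Xv\|_1-2Kn-2\sqrt{\eta n}\,\|Xv\|.$$
It remains to take $\eta$ small. ∎

The next lemma uses the symmetry argument of Schechtman (2006).

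**Lemma 3.** *Let $N:\mathbb R^n\to\mathbb R$ be $K$-Lipschitz, and let $\Gamma$ be a standard $n\times q$ matrix. For any radius $t>0$ and level $x>0$, with probability at least $1-4e^{-x}$,*
$$\sup_{\|b\|=t}|N(\Gamma b)-\mathbb EN(tg)|\le CKt\sqrt{q+x}.$$

**Proof.** If $\|b\|=\|b'\|$, the vectors $\Gamma(b+b')$ and $\Gamma(b-b')$ are independent. Given the first, $N(\Gamma b)-N(\Gamma b')$ is an odd Lipschitz function of the second. It is therefore centered and sub-Gaussian with parameter $K\|b-b'\|$. Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6) and Gaussian concentration at one point complete the proof. ∎

Lemmas 4 and 5 are conditional on the errors. Let $F_n$ be their empirical distribution function. Almost surely, no error vanishes, $F_n\to F$ uniformly, and for every $\eta>0$ and all large $n$,
$$|F_n(u)-F_n(0)-f(0)u|\le\eta(|u|+n^{-1/2})+C_\eta u^2\qquad(u\in\mathbb R).\tag{14}$$
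To obtain (14), apply Bernstein's inequality on a grid of mesh $c\eta n^{-1/2}$ near zero, then use monotonicity and the Borel–Cantelli lemma. We fix such a sequence of errors. It affects only how large $n$ must be.

Let $W$ be a standard $n\times p$ matrix, let $\mathcal B=[\tau-1,\tau]^n$, and put $\psi_i=\tau-1_{\varepsilon_i<0}$. By linear programming duality,
$$\Phi(y):=\min_w\mathcal L(y-Ww)=\max\{a^ty:\ a\in\mathcal B,\ W^ta=0\}.$$
Let $\mathcal D_\delta$ be the set of feasible vectors $a$ with $a^t\varepsilon\ge\Phi(\varepsilon)-\delta n$.

**Lemma 4.** *For $\sigma>0$, system (3) has a unique positive solution. For $\sigma\in[0,1)$ and $\eta>0$, there are $\delta,c,C>0$ such that (a) and (b) hold when $n$ is large and $|p/n-\sigma|\le\delta$.*

*(a) With probability at least $1-Ce^{-cp}$, every $w$ with $\mathcal L(\varepsilon-Ww)\le\Phi(\varepsilon)+\delta p$ satisfies $\big|\|w\|-\nu\sqrt{p/n}\big|\le\eta\sqrt{p/n}$.*

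*(b) With probability at least $1-e^{-cn}$, every $a\in\mathcal D_\delta$ satisfies $\big|\|a\|-\mu\sqrt n\big|\le\eta\sqrt n$.*

*(c) If $p\ge1$ and $p/n\to\sigma$, then $\mathcal L(\varepsilon)-\Phi(\varepsilon)=O_{\mathbb P}(p)$. If moreover $\sigma=0$, every $o(1)$-minimizer is within $o_{\mathbb P}(\sqrt{p/n})$ of $W^t\psi/(nf(0))$.*

**Proof.** *Case $\sigma=0$.* The function $N_0(z)=\mathcal L(\varepsilon-z)-\mathcal L(\varepsilon)+\psi^tz$ is convex and nonnegative, and it vanishes at zero. Its subgradients have squared norm at most $\#\{i:|\varepsilon_i|\le|z_i|\}$. So, for any $\theta>0$, it is $\theta\sqrt n$-Lipschitz on a ball of radius $c_\theta\sqrt n$. Knight's identity gives
$$\mathbb EN_0(tg)=n\,\mathbb E\int_0^{tZ}(F_n(u)-F_n(0))\,du,$$
which we evaluate by (14).

Fix $K,\eta'>0$, and let $\max(p,1)\le y\le\delta n$. Apply Lemma 3, with level $y/\theta$, to a Lipschitz extension of $N_0$ from that ball. Use a fine finite grid of radii in $[0,K\sqrt{y/n}]$. For small $\delta$, the extension changes nothing on the event $\|W\|\le3\sqrt n$, and it changes the means by $o(1)$. Take $\theta$ small, then $\delta$ small, and interpolate by monotonicity along rays. With probability at least $1-\eta'e^{-y}$,
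$$\sup_{\|w\|\le K\sqrt{y/n}}\Big|\mathcal L(\varepsilon-Ww)-\mathcal L(\varepsilon)+\psi^tWw-\tfrac12nf(0)\|w\|^2\Big|\le\eta'y.$$

Now $W^t\psi\sim\mathcal N(0,\|\psi\|^2I)$ and $\|\psi\|^2/n\to\mu^2$. For large $K$, convexity confines the near-minimizers to this ball. Completing the square with $y=p$ proves (a) and (c).

With $y=\delta n$ we get $\Phi(\varepsilon)\ge\mathcal L(\varepsilon)-C\delta n$, outside an event of exponentially small probability. Every $a\in\mathcal D_\delta$ then satisfies $\sum_i|\varepsilon_i||a_i-\psi_i|\le C\delta n$. Splitting the indices at $|\varepsilon_i|=\sqrt\delta$ gives $\|a-\psi\|^2\le C\sqrt\delta\,n$. This proves (b).

*Case $\sigma>0$.* The first equation in (3) defines a continuous function $\kappa(r)$. As $r\to0$, it stays away from zero, so the left side of the second equation exceeds the right side. As $r\to\infty$, $\kappa(r)/r$ tends to a limit $\kappa_\infty$. The inequality is then reversed, because $\mathbb E([Z]_{\kappa_\infty}^2)<\mathbb E(Z[Z]_{\kappa_\infty})=\sigma$. Hence a solution exists. We prove (a) and (b) for an arbitrary solution, which also proves uniqueness.

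Define
$$e_{\kappa'}(y)=\max_{\tau-1\le\alpha\le\tau}\Big(\alpha y-\frac{\kappa'\alpha^2}2\Big),\qquad\Psi(u,\kappa')=\mathbb E[e_{\kappa'}(\varepsilon+uZ)-\rho(\varepsilon)]-\frac{\sigma u^2}{2\kappa'},$$
and let $\Psi^*=\Psi(r,\kappa)$. We claim that
$$\Psi(r,\kappa')<\Psi^*<\Psi(u,\kappa u/r)\qquad\text{for }\kappa'\ne\kappa,\ u\ne r.\tag{15}$$
The first inequality holds because $2\kappa'^2\,\partial_{\kappa'}\Psi(r,\kappa')=\sigma r^2-\mathbb E([\varepsilon+rZ]_{\kappa'}^2)$ is strictly decreasing and vanishes at $\kappa$.

For the second, insert $\alpha=[\varepsilon+rZ]_\kappa/\kappa$ in the maximum defining $e_{\kappa u/r}$. By (3) and Stein's identity, $\mathbb E\alpha^2=\mu^2$ and $\mathbb E(\alpha Z)=\sqrt\sigma\mu$. The resulting lower bound therefore equals $\Psi^*$ for every $u$. It is strict for $u\ne r$, since the true maximizer $[r\varepsilon/u+rZ]_\kappa/\kappa$ differs from $\alpha$ with positive probability.

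Let $h\in\mathbb R^p$ be standard. For $u\ge0$ and $a\in\mathcal B$, put
$$\mathcal A(u,a)=n^{-1}\{a^t(\varepsilon+ug)-u\|h\|\,\|a\|-\mathcal L(\varepsilon)\}.$$
This is affine in $u$ and concave in $a$. Let $\Psi_n$ be the empirical version of $\Psi$, based on the pairs $(\varepsilon_i,g_i)$, with $\|h\|^2/n$ in place of $\sigma$. The arithmetic–geometric mean inequality and its equality case give
$$\max_a\mathcal A(u,a)\ge\Psi_n(u,\kappa'),\qquad\mathcal A(u,a)\le\Psi_n\big(u,\,u\|h\|/\|a\|\big).$$

Let $\eta$ be small, and let $5\Delta$ be the smallest gap in (15) at $u=r\pm\eta$ and $\kappa'=r\sqrt\sigma/(\mu\pm\eta)$. Put $a_i^*=[\varepsilon_i+rg_i]_\kappa/\kappa$. If $\delta$ is small, the following approximations hold to any prescribed accuracy, with probability at least $1-e^{-cn}$:

- $\|h\|^2/n\approx\sigma$ and $\|a^*\|/\sqrt n\approx\mu$;
- $\Psi_n\approx\Psi$ on a given compact subset of $(0,\infty)^2$;
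- $\mathcal A(u,a^*)\approx\Psi^*$ for $|u-r|\le\eta$.

Indeed, apart from $\|h\|^2$, only averages of independent sub-Gaussian terms occur, and the means of these terms are bounded continuous functions of the $\varepsilon_i$.

On this event,
$$\begin{aligned}&\max_a\mathcal A(r,a)\le\Psi^*+\Delta,&&\mathcal A(r,a)\le\Psi^*-3\Delta\ \text{ if }\big|\|a\|/\sqrt n-\mu\big|\ge\eta,\\&\inf_u\max_a\mathcal A(u,a)\ge\Psi^*-\Delta,\quad&&\max_a\mathcal A(u,a)\ge\Psi^*+3\Delta\ \text{ if }|u-r|\ge\eta.\end{aligned}\tag{16}$$
The bounds on the right follow from (15) on the boundaries of the two regions. They extend beyond the boundaries by concavity in $a$ and convexity in $u$.

We now use Gordon's inequality in the form of Thrampoulidis, Oymak and Hassibi (2015, Theorem 3). For $x,y$ ranging over compact sets, a continuous function $\phi$ and $z\in\mathbb R$,
$$\mathbb P\Big(\min_x\max_y\{y^tWx+\phi(x,y)\}<z\Big)\le2\,\mathbb P\Big(\min_x\max_y\{\|x\|g^ty+\|y\|h^tx+\phi(x,y)\}\le z\Big).$$
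Apply it to $\min_w\max_aa^t(\varepsilon-Ww)$, exhausting unbounded sets of $w$ by compact ones. Apply it also, with the two spaces exchanged, to the negative of $\max_a\min_{\|w\|=r}a^t(\varepsilon-Ww)$. The inner minimum here equals $a^t\varepsilon$ when $W^ta=0$.

This transfers the second line of (16) to the primal problem and the first line to the dual problem. Thus $\{\Phi(\varepsilon)-\mathcal L(\varepsilon)\}/n$ is within $\Delta$ of $\Psi^*$. Every $w$ with $|\|w\|-r|\ge\eta$, and every feasible $a$ with $|\|a\|/\sqrt n-\mu|\ge\eta$, is suboptimal by more than $\Delta n$. Taking $\delta<\Delta$ and rescaling $\eta$ proves (a), (b) and (c). ∎

The next lemma is the main tool. It gives the curvature of the piecewise linear function $\Phi$ on scales far below those that Gordon's inequality resolves. We find this curvature by appending artificial regressors, whose fitted coefficients have a norm known from rotation invariance.

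**Lemma 5.** *For every $\theta\in(0,1)$ there are $\delta,c,C>0$ with the following property. Let $n$ be large, $|p/n-\sigma|\le\delta$ and $x\ge1$. With probability at least $1-Ce^{-cx}-e^{-cn}$, there exist a vector $a$ and a function $N$, determined by $(\varepsilon,W)$, such that:*

*(a) $\big|\|a\|-\mu\sqrt n\big|\le\theta\sqrt n$, and $N$ is convex, nonnegative and $\theta\sqrt n$-Lipschitz, with $N(0)=0$;*

*(b) $\Phi(\varepsilon-z)-\Phi(\varepsilon)\ge N(z)-a^tz$ for all $z$, with equality if $\|z\|\le\delta\sqrt n$;*

*(c) $\bar N(t)=\mathbb E_gN(tg)$ satisfies $|2\bar N(t)/(n\varphi t^2)-1|\le\theta$ for $\sqrt{x/n}\le t\le\delta$.*

**Proof.** It suffices to obtain errors $O(\theta)$ for small $\theta$. Put $\eta=\theta^2$. Apply Lemma 4 with accuracy $\eta^2$, and call its constant $\delta_0$.

The set $\mathcal D=\mathcal D_{\delta_0}$ is convex, and by Lemma 4(b) it lies in a thin spherical shell. The parallelogram identity bounds its diameter by $4\eta\sqrt n$. Let $a$ be the dual optimizer of smallest norm, and set
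$$N(z)=\max_{a'\in\mathcal D}a'^t(\varepsilon-z)-\Phi(\varepsilon)+a^tz.$$
Then (a) and the inequality in (b) hold. If $\|z\|\le\delta_0\sqrt n$, every dual optimizer for $\varepsilon-z$ belongs to $\mathcal D$. This gives the equality in (b).

For (c), take $\delta$ much smaller than $\delta_0$. Fix $t\le2\delta$ with $nt^2$ larger than a constant depending on $\theta$. Append to $W$ an independent standard matrix $\Gamma$ with $q=\lceil(1+\eta)^2nt^2/\nu^2\rceil$ columns. Let $\hat b$ consist of the last $q$ coordinates of the minimizer of smallest norm for the design $[W,\Gamma]$. Then $\hat b$ minimizes $b\mapsto\Phi(\varepsilon-\Gamma b)$.

The full minimizer is rotation invariant. By Lemma 4(a) and chi-square concentration,
$$t\le\|\hat b\|\le(1+C\eta)t,\tag{17}$$
except with probability $Ce^{-cq}$. By Markov's inequality, outside a set of matrices $W$ of probability $2Ce^{-cq}$, the conditional probability of (17) is at least $1/2$.

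Given $W$ satisfying (a), the following hold together with conditional probability greater than $1/2$:

- $\|\Gamma\|\le3\sqrt n$;
- $\|\Gamma^ta\|=(1+O(\eta))\,n\varphi t$;
- by Lemma 3, $|N(\Gamma b)-\bar N(\|b\|)|\le C\eta nt^2$ on the spheres of radii $t$ and $(1+\theta)^{\pm1}t$.

Choose $\Gamma$ satisfying these bounds and (17). For $t'\in\{0,(1+\theta)^{\pm1}t\}$, compare $\hat b$ with $t'\Gamma^ta/\|\Gamma^ta\|$. Since $N$ is nondecreasing along rays,
$$\bar N(t)-n\varphi t^2-C\eta nt^2\le\Phi(\varepsilon-\Gamma\hat b)-\Phi(\varepsilon)\le\bar N(t')-n\varphi tt'+C\eta nt^2.$$
The outer terms do not involve $\Gamma$. We have proved that
$$\bar N(t')-\bar N(t)\ge n\varphi t(t'-t)-C\theta^2nt^2,\tag{18}$$
with $C$ independent of $\theta$.

Use (18) at all the points $t_j=\theta(1+\theta)^j\sqrt{x/n}\le2\delta$. The failure probabilities sum to at most $Ce^{-cx}$. If $nt_0^2$ is too small for this argument, the lemma is trivial after enlarging $C$.

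Taking $t'=0$ gives $\bar N(t_0)\le C\theta^2x$. Applying (18) in both directions gives
$$\bar N(t_{j+1})-\bar N(t_j)=(1+O(\theta))\,\tfrac12n\varphi\,(t_{j+1}^2-t_j^2).$$
Summation and the monotonicity of $\bar N$ prove (c). ∎

The last lemma picks one column from each of a succession of blocks, as does the encoder of Venkataramanan, Sarkar and Tatikonda (2014) for squared error. We steer the choices by the heat flow of $e^{-\Phi/T}$, an idea from stochastic control (Boué and Dupuis, 1998). The related function $H$ of Theorem 3 is familiar from lossy coding with a mismatched codebook (Dembo and Kontoyiannis, 2002).

**Lemma 6.** *Assume (B3) with $\omega>0$, and fix $T,t,\eta>0$. Let $\Phi$ be any convex $\sqrt n$-Lipschitz function on $\mathbb R^n$, let $y_0\in\mathbb R^n$, and let $\Xi$ be a standard matrix with $n$ rows and at least $cd$ columns. With probability tending to one, uniformly in $(\Phi,y_0)$, there is a vector $b$ with $\|b\|\le t$ and*
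$$\Phi(y_0-\Xi b)+T\omega L\|b\|_0\le-T\log\mathbb Ee^{-\Phi(y_0-tg)/T}+\eta n.$$

**Proof.** It suffices to obtain an error $C\eta n$ for small $\eta$. Put
$$V(y,u)=-T\log\mathbb Ee^{-\Phi(y-\sqrt u\,g)/T}.$$
This function is $\sqrt n$-Lipschitz in $y$. Prékopa's theorem and direct differentiation give $0\preceq\nabla_y^2V\preceq(T/u)I$.

Split the columns into $n$ blocks, each of size at least $e^{(\omega-o(1))L}$. Set $x=(1-\eta)\omega L$ and $\bar\alpha^2=2T^2x/(\eta n)$, which tends to zero. Starting from $(y,u)=(y_0,t^2)$, we make the steps described below as long as $u\ge2\eta$.

For $\alpha\le\bar\alpha$, let $U=V(\cdot,u-\alpha^2)$ and $a=\nabla U(y)$. Write
$$U(y-\alpha\xi)=U(y)-\alpha a^t\xi+R(\xi),$$
where $R$ is convex and nonnegative. The semigroup property and a Gaussian shift give
$$V(y,u)=U(y)-\frac{\alpha^2\|a\|^2}{2T}-T\log\mathbb Ee^{-R(g+\alpha a/T)/T}.\tag{19}$$
The quantity $\alpha\|a\|$ is continuous in $\alpha$ and vanishes at zero.

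*Idle step.* Suppose that $\alpha\|a\|<T\sqrt{2x}$ on $[0,\bar\alpha]$. We replace $u$ by $u-\bar\alpha^2$ and keep $y$. By (19), $V$ increases by at most $Tx$. There are at most $t^2/\bar\alpha^2$ such steps, so their total cost is at most $\eta nt^2/(2T)$.

*Active step.* Otherwise, take the smallest $\alpha$ with $\alpha\|a\|=T\sqrt{2x}$. Let $\tilde R$ be the supremum of the tangent planes of $R$ at the points of the ball $\|\xi\|\le2\sqrt n$. Then $\tilde R\le R$, with equality on that ball. By the Hessian bound, $\tilde R$ is $K_n$-Lipschitz with $K_n=O(L/\sqrt n)=o(\sqrt L)$. Gaussian concentration in (19) gives
$$V(y,u)\ge U(y)-Tx+\mathbb E\tilde R(g)-o(L).$$

A standard vector $\xi$ satisfies the three conditions
$$a^t\xi\ge\|a\|\sqrt{2x},\qquad\tilde R(\xi)\le\mathbb E\tilde R(g)+2K_n\sqrt L,\qquad\|\xi\|\le2\sqrt n$$
with probability at least $e^{-x-o(L)}-e^{-2L}-e^{-n/2}=e^{-x-o(L)}$. An unused block therefore contains such a column, except with probability $\exp(-d^{\eta\omega/2})$. We give this column the coefficient $\alpha$ and move to $(y-\alpha\xi,\,u-\alpha^2)$. The new value of $V$ is at most
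$$U(y)-2Tx+\mathbb E\tilde R(g)+o(L)\le V(y,u)-Tx+o(L).$$

Each active step has $\alpha^2\ge2T^2x/n$. So the number $k$ of active steps satisfies $kx\le t^2n/(2T^2)$. Hence the blocks suffice, all steps succeed w.h.p., and the $o(L)$ errors add up to $o(n)$. The squared coefficients sum to at most $t^2$.

At the end $u<2\eta$, and convexity gives $\Phi(y)\le V(y,u)+nu/(2T)$. Summing over the steps,
$$\Phi(y_0-\Xi b)+Txk\le V(y_0,t^2)+C\eta n.$$
Replacing $x$ by $\omega L$ costs at most a further $C\eta n$. ∎
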